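# Sparsity Needs a Shared Seed: The Exact Role of Randomness in Quantized Dot Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Large neural networks are served by compressing the two operands of each matrix product separately. Ordentlich and Polyanskiy showed that below $R^*\approx0.906$ bits per entry, the best compressor for Gaussian operands discards a fraction of the dimensions and quantizes the rest. Their extension to arbitrary operands uses randomness shared by the two encoders, and they asked whether it can be removed. Deterministic encoders are known to fail, which leaves open the case of private coins and of short shared seeds.

In this paper, we settle both cases for dot products in dimension $n$ at every fixed rate $R$. With private coins, the optimal normalized worst-case error tends to $(1-2^{-2R})^{-2}-1$, which quantization alone attains. The limit is unchanged by $\log_2n-\omega(1)$ shared bits, whereas $\log_2n+\omega(1)$ shared bits recover the entire gain from sparsity. In particular, the guarantee of Ordentlich and Polyanskiy can be met without shared randomness if and only if $R\ge R^*$.

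## 1 Introduction

The cost of running a large language model is dominated by matrix products, and much of that cost comes from moving the operands out of memory. Both operands are therefore stored in compressed form. They are usually compressed at different times and by different processes, so neither encoder sees the other's input.

Two compression methods are available. Quantization lowers the number of bits spent on each dimension, and sparsity lowers the number of dimensions. Ordentlich and Polyanskiy (2024) found the optimal balance for independent Gaussian operands. Above $R^*\approx0.906$ bits per entry, quantization alone is optimal. Below $R^*$, both encoders should keep the same fraction $R/R^*$ of the dimensions and quantize these at rate $R^*$.

To handle arbitrary operands, their scheme applies a common random rotation before discarding dimensions. Among their open problems they ask whether shared randomness is necessary. They also show that deterministic encoders lose a factor of order $n$ in squared error (see Ordentlich and Polyanskiy, 2026, Section II-A). That result does not cover encoders that toss their own coins, as stochastic rounding does. Their Gaussian lower bound cannot decide this case either, because randomness never helps against a fixed input distribution.

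We resolve the question using two observations. **First**, sparsity helps a dot product only if both encoders keep the same subspace. If they can predict that subspace without a shared seed, so can an adversary, who then hides the correlation outside it. **Second**, a pair of vectors has order $n$ degrees of freedom, so one pair can mislead $o(n)$ different seeds at once. We turn both observations into lower bounds for arbitrary encoders, including those that choose their masks from the data. Our contributions are as follows.

- **Exact error with private coins.** The minimax error without shared randomness is $(1-2^{-2R})^{-2}-1$ at every rate. It has no phase transition, and no form of sparsity improves it.
- **A sharp threshold for the seed.** A seed with $o(n)$ values gives no improvement. A seed with $\omega(n)$ values is as good as unlimited shared randomness. We also determine the exact tradeoff between error and seed entropy.
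- **An answer to the shared-randomness question.** The guarantee of Ordentlich and Polyanskiy can be met with private coins exactly when $R\ge R^*$. Below $R^*$ it requires $\log_2n-O(1)$ shared bits.

## 2 Related work

**Quantization.** Random rotation followed by quantization gives accurate dot products for arbitrary vectors (Gao and Long, 2024; Feng et al., 2026). These works quantize one operand. For two quantized operands, Ordentlich and Polyanskiy (2024, Theorem 3) attain the error $(1-2^{-2R})^{-2}-1$ with shared randomness. Their lower bound is $\Gamma(R)<1$, defined below. Randomized quantization onto a fixed codebook appears in Gandikota et al. (2021), and sampling from a spherical cap in Bhowmick et al. (2018). Our private-coin quantizer combines these two devices.

**Sparsity.** We use this word for keeping a subset of the coordinates in some basis, as in Johnson and Lindenstrauss (1984). Projecting and then quantizing at rate $R^*$ is the construction of Ordentlich and Polyanskiy (2024). Our upper bound reduces its seed by sampling, following Newman (1991). A net of low-rank matrices, as in Candès and Plan (2011), avoids a logarithmic loss in the number of seeds.

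**Private and shared randomness.** Private-coin simultaneous protocols for equality need $\Omega(\sqrt n)$ bits (Newman and Szegedy, 1996; Babai and Kimmel, 1997). These bounds say nothing about messages of length $nR$. In distributed testing, Acharya, Canonne and Tyagi (2020) separate private from shared coins by adapting the hard perturbation to the encoders, and Acharya et al. (2020) extend this to short seeds. We borrow that principle. We also borrow from Hadar et al. (2019) the use of a Gaussian shift and a Bayesian Cramér–Rao bound for correlation estimation. Their shift is common to both parties and so acts as shared randomness. We use two weakly correlated shifts, which preserves the distinction between the two models.

## 3 Dependence of the sparsity gain on shared randomness

We work with unit vectors in $\mathbb R^n$, since polynomially bounded norms can be sent accurately with $O(\log n)$ extra bits. The rate $R>0$ is fixed and $n\to\infty$. For matrices, $\|\cdot\|$ is the operator norm. All proofs are in the appendix.

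**Definition 3.1 (Compression scheme).** A rate-$R$ scheme has a shared seed $\omega$ and private coins $\xi_1,\xi_2$, which are mutually independent and independent of the inputs. The first encoder maps $(u,\omega,\xi_1)$ to one of at most $2^{nR}$ messages. The second does the same with $(v,\omega,\xi_2)$. The decoder computes an estimate $g$ from $\omega$ and the two messages.

**Definition 3.2 (Dot-product error).** The error of a scheme is
$$\sup_{\|u\|=\|v\|=1} n\,\mathbb E\,(g-\langle u,v\rangle)^2 .$$
We write $D_n(R,N)$ for the infimum of the error over schemes whose seed takes at most $N$ values. Private coins correspond to $N=1$.

Let $s(R)=1-2^{-2R}$, and let $R^*$ be the positive root of $2^{2R}=1+4R\ln2$. It is the unique maximizer of $s(R)^2/R$. The least concave majorant of $s^2$ is (Ordentlich and Polyanskiy, 2024, Appendix A)
$$\Psi(R)=\begin{cases}(R/R^*)\,s(R^*)^2,&R<R^*,\\ s(R)^2,&R\ge R^*.\end{cases}$$
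Their optimal error for Gaussian operands is $\Gamma(R)=1-\Psi(R)$. We define
$$D_{\rm Q}=\frac1{s(R)^2}-1,\qquad D_{\rm SQ}=\frac1{\Psi(R)}-1 .$$
These will be the errors of quantization alone and of sparsity followed by quantization. They agree for $R\ge R^*$, and $D_{\rm SQ}<D_{\rm Q}$ otherwise.

**Definition 3.3 (Universal guarantee).** A sequence of schemes meets the universal guarantee if, uniformly over unit vectors $u,v$,
$$n\,\mathbb E\,(g-\langle u,v\rangle)^2\le(\Gamma^2+o(1))\,n\langle u,v\rangle^2+\Gamma-\Gamma^2+o(1).\tag{1}$$

This is the bound of Ordentlich and Polyanskiy (2024, Theorem 1) for a pair of centered, normalized columns.

### 3.1 Private-coin analysis

Private coins already remove the factor $n$ lost by deterministic encoders.

**Theorem 3.4.** There are rate-$R$ schemes with no shared seed whose error is at most $D_{\rm Q}+o(1)$. They satisfy $|\mathbb Eg-\langle u,v\rangle|=O(1/n)$ uniformly.

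The next theorem is our main lower bound. It shows that the error $D_{\rm Q}$ is unavoidable on any small set of seed values.

**Theorem 3.5.** Consider any sequence of rate-$R$ schemes. Let $J_n$ be sets of seed values with $|J_n|=o(n)$ and $\Pr(\omega\in J_n)\to\alpha$. Then the error is at least
$$\alpha D_{\rm Q}+(1-\alpha)D_{\rm SQ}-o(1).$$
This holds even if the decoder is also given $\xi_1$ and $\xi_2$.

The proof feeds the encoders Gaussian vectors with cross-covariance $C$, so that estimating the dot product amounts to estimating $\operatorname{tr}C$. Each encoder has an average matrix $\bar\Sigma_i$ that records which directions its message describes. Lemma B.2 bounds the information about a change $B$ in $C$ by roughly $\operatorname{tr}(B\bar\Sigma_1B\bar\Sigma_2)$. We choose $B$ to make this small for a given seed. The bound holds around every $C$ of small operator norm, which lets us superpose the choices for $o(n)$ seeds.

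### 3.2 Short-seed analysis

The restriction $|J_n|=o(n)$ cannot be relaxed to any superlinear function when $R<R^*$.

**Theorem 3.6.** If $N/n\to\infty$, there are rate-$R$ schemes with $N$ seed values whose error is at most $D_{\rm SQ}+o(1)$. They satisfy $|\mathbb Eg-\langle u,v\rangle|=o(n^{-1/2})$ uniformly.

Together, the three theorems determine the value of a seed, measured either by its length or by its entropy.

**Corollary 3.7.** For every $R>0$,
$$\lim_{n\to\infty}D_n(R,N_n)=\begin{cases}D_{\rm Q},&N_n/n\to0,\\ D_{\rm SQ},&N_n/n\to\infty.\end{cases}$$
If the seed is instead required to have entropy at most $h\log_2n$ bits, where $h\in[0,1]$, the optimal error tends to $(1-h)D_{\rm Q}+hD_{\rm SQ}$.

The guarantee (1) permits large errors on strongly correlated inputs, so it needs a separate argument.

**Theorem 3.8.** If $R\ge R^*$, the universal guarantee can be met with no shared seed. If $R<R^*$, it can be met whenever $N/n\to\infty$, and it cannot be met along any sequence of dimensions on which $N/n\to0$.

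A scheme satisfying (1) is optimal on independent Gaussian inputs. Below $R^*$, this forces it to ignore a constant fraction of the directions for almost every seed. A correlation placed in those directions then goes undetected.

## 4 Discussion

Table 1 evaluates the two limits. Their ratio grows like $0.29/R$ as $R\to0$, so the shared seed matters most when compression is most aggressive.

*Table 1: Limiting worst-case error, computed from Corollary 3.7.*

| Bits per entry | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 2 |
|---|---|---|---|---|---|---|
| $o(n)$ seed values | 58.7 | 10.7 | 3.00 | 1.39 | 0.778 | 0.138 |
| $\omega(n)$ seed values | 16.7 | 6.08 | 2.54 | 1.36 | 0.778 | 0.138 |

Theorem 3.5 places no restriction on the encoders beyond their rate. Magnitude pruning, learned masks and any other input-dependent rule therefore cannot replace a shared random mask in the worst case. At one bit per entry or more, the encoders need no coordination.

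The upper bounds apply to matrix products column by column, with one seed for all columns. The lower bounds concern a single dot product, and hence all schemes that encode columns separately. We do not determine the limit when $N$ is proportional to $n$. Our codebooks and projections come from the probabilistic method, and we make no claim of computational efficiency.

## 5 Conclusion

We determined the worst-case error of quantized dot products without shared randomness at every fixed rate. Quantization needs only private coins. The additional gain from sparsity below $0.906$ bits per entry needs a shared seed, and the threshold for its length is $\log_2n$ bits.

# Appendix

## A Proofs of the upper bounds

**Lemma A.1.** Let $d=1/s(R)-1$. There is a randomized map $u\mapsto\hat u$ from the unit sphere to a fixed set of at most $2^{nR}$ vectors such that, uniformly in $u$,
$$\|\hat u\|^2=1+d+o(1),\qquad\|\mathbb E\hat u-u\|=O(1/n),\qquad\mathbb E(\hat u-u)(\hat u-u)^\top\preceq\frac{d+o(1)}{n}I .$$

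*Proof.* Fix $\gamma>0$ with $\gamma^2<s(R)$. Take a $(1/n)$-net of the sphere with at most $(3n)^n$ points. For each net point $w$, let $A_w$ be the set of unit vectors $c$ with $\gamma\le\langle c,w\rangle\le\gamma+1/n$. Its uniform measure is $p=(1-\gamma^2)^{n/2}2^{o(n)}$. Draw $K=\lfloor2^{nR}\rfloor$ independent uniform codewords. Since $1-\gamma^2>2^{-2R}$, the product $Kp$ grows exponentially.

Let $f$ be a monomial of degree at most two in the coordinates of $c$. By Bernstein's inequality, the sum of $f\mathbf 1_{A_w}$ over the codewords is within $Kp\,n^{-4}$ of its mean, except with probability $2\exp(-Kp\,n^{-8}/4)$. A union bound gives a codebook for which this holds for all $w$ and $f$. The first and second moments of a uniform codeword in $A_w$ then agree entrywise, up to $O(n^{-4})$, with those of a uniform point of $A_w$.

The encoder rounds $u$ to a net point $w$, picks a uniform codeword $c\in A_w$, and outputs $\hat u=c/\gamma$.

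A uniform point of $A_w$ has the form $\tau w+\sqrt{1-\tau^2}\,c'$, where $c'$ is a uniform unit vector in $w^\perp$ independent of $\tau$. For such a point, $c/\gamma-w$ has mean of norm $O(1/n)$ and second moment matrix at most $(\gamma^{-2}-1+o(1))I/n$. Neither the moment errors nor the rounding error $\|u-w\|\le1/n$ affects these estimates. Finally, let $\gamma^2\uparrow s(R)$ sufficiently slowly with $n$. ∎

*Proof of Theorem 3.4.* Apply Lemma A.1 independently to $u$ and $v$, and output $g=\langle\hat u,\hat v\rangle$. The bias is $O(1/n)$. Write
$$g-\langle u,v\rangle=\langle\hat u-u,v\rangle+\langle\hat u,\hat v-v\rangle .$$
The two terms have second moments at most $(d+o(1))/n$ and $(d(1+d)+o(1))/n$. Conditioning on $\hat u$ shows that their product has mean $O(n^{-3/2})$. The error is therefore at most $(1+d)^2-1+o(1)=D_{\rm Q}+o(1)$. ∎

**Lemma A.2.** Fix $\kappa\in(0,1)$, let $k=\lfloor\kappa n\rfloor$, and suppose $N/n\to\infty$. There are rank-$k$ orthogonal projections $\Pi_1,\dots,\Pi_N$ with the following property. Put $u_j=\Pi_ju/\|\Pi_ju\|$, or any unit vector in the range of $\Pi_j$ if $\Pi_ju=0$. Put $\Delta_j=\langle u_j,v_j\rangle-\langle u,v\rangle$. Then, uniformly over unit vectors $u,v$,
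$$\frac nN\sum_j\Delta_j^2\le\frac1\kappa-1+o(1),\qquad\frac1N\sum_j\Delta_j=o(n^{-1/2}).$$

*Proof.* Let $\Pi_j=O_j\Pi O_j^\top$, where $\Pi$ is a fixed rank-$k$ projection and the $O_j$ are independent Haar elements of $SO(n)$. Put $H_j=(n/k)\Pi_j-I$. For symmetric $A$, define $h(A)=(\operatorname{tr}H_jA)_{j\le N}$.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). A function on $SO(n)^N$ that is $\ell$-Lipschitz for the $\ell_2$-sum of Frobenius distances exceeds its mean by $x$ with probability at most $\exp(-(n-2)x^2/(24\ell^2))$.

Let $\|A\|_F=1$. The map $(O_j)_j\mapsto h(A)\in\ell_2^N$ is $(2n/k)$-Lipschitz. The matrix $H_j$ has mean zero and squared Frobenius norm $n(n-k)/k$. By rotation invariance it is isotropic in the space of traceless symmetric matrices, which is irreducible of dimension $(n-1)(n+2)/2$. Hence
$$\mathbb Eh_j(A)^2\le\frac{2(1/\kappa-1)+o(1)}{n}.$$
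Concentration also gives $\mathbb Eh_j(A)^4=O(n^{-2})$.

The symmetric matrices of rank at most two and unit Frobenius norm have an $\varepsilon$-net of size $O(1/\varepsilon)^{2n+2}$. The difference between such a matrix and its net point is a sum of two symmetric matrices of rank at most two, each of norm at most $\varepsilon$. So the supremum of any seminorm over this set is at most $(1-2\varepsilon)^{-1}$ times its maximum over the net.

Apply this to the three seminorms $\|h(A)\|_2$, $\|h(A)\|_4$ and $N^{-1/2}|\sum_jh_j(A)|$. By concentration and a union bound, there is a choice of projections for which each exceeds its mean by only $O_{\varepsilon,\kappa}(1)$ throughout the net. Let $\varepsilon\to0$ slowly and use $N/n\to\infty$. Uniformly over all such $A$, we obtain
$$\|h(A)\|_2^2\le\Big(\frac2\kappa-2+o(1)\Big)\frac Nn,\qquad\|h(A)\|_4^4=o\Big(\frac Nn\Big),\qquad\sum_jh_j(A)=o\Big(\frac N{\sqrt n}\Big).\tag{2}$$

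Now let $\rho=\langle u,v\rangle$, $a_j=u^\top H_ju$, $b_j=v^\top H_jv$ and $c_j=u^\top H_jv$. We claim that
$$\Delta_j=c_j-\tfrac\rho2(a_j+b_j)+O(a_j^2+b_j^2+c_j^2).$$
If $|a_j|,|b_j|,|c_j|\le1/2$, this is the Taylor expansion of $\langle u_j,v_j\rangle=(\rho+c_j)/\sqrt{(1+a_j)(1+b_j)}$. Otherwise it follows from $|\Delta_j|\le2$.

The linear part is $h_j(A)$ for
$$A=\tfrac12(uv^\top+vu^\top)-\tfrac\rho2(uu^\top+vv^\top).$$
This matrix has rank at most two, with eigenvalues $\pm(1-\rho^2)/2$, so $\|A\|_F^2\le1/2$. By (2), the vector of remainders has $\ell_2$ norm $o(\sqrt{N/n})$ and $\ell_1$ norm $O(N/n)$. Both conclusions now follow from (2). ∎

*Proof of Theorem 3.6.* For $R\ge R^*$, use Theorem 3.4. Otherwise set $\kappa=R/R^*$ and let the seed be a uniform index $j\le N$. Run the scheme of Theorem 3.4 on $u_j,v_j$, in dimension $k$ and at rate $R^*$. This uses $kR^*\le nR$ bits.

Given $j$, the output has bias $O(1/n)$ for $\langle u_j,v_j\rangle$. By Lemma A.2, the total bias is $o(n^{-1/2})$ and the error is at most
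$$\frac1\kappa\Big(\frac1{s(R^*)^2}-1\Big)+\frac1\kappa-1+o(1)=D_{\rm SQ}+o(1).\qquad∎$$

## B Proofs of the lower bounds

Let $M_i$ denote the $i$-th message together with the coins $\xi_i$. We may clip $g$ to $[-1,1]$, since this never increases the error.

For symmetric $C$ with $\|C\|<1$, let $P_C$ be the centered Gaussian law of $(X,Y)\in\mathbb R^n\times\mathbb R^n$ with covariance
$$K_C=\begin{pmatrix}I&C\\C&I\end{pmatrix}.$$
The encoders receive $u=X/\|X\|$ and $v=Y/\|Y\|$. We write
$$T=\sqrt n\,g,\qquad z=\sqrt n\,\langle u,v\rangle,\qquad Z=\langle X,Y\rangle/\sqrt n .$$
For random variables, $\|\cdot\|_2$ is the $L^2$ norm. We fix parameters $t,\eta\in(0,1/2)$.

### B.1 Information carried by one seed

In this subsection the seed value $\omega$ is fixed. Write
$$X=\sqrt t\,W_1+\sqrt{1-t}\,X_0,\qquad Y=\sqrt t\,W_2+\sqrt{1-t}\,Y_0,\tag{3}$$
where each of $(W_1,X_0)$ and $(W_2,Y_0)$ is a pair of independent standard Gaussian vectors. Define
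$$m_1=\mathbb E[X_0\mid W_1,M_1],\qquad m_2=\mathbb E[Y_0\mid W_2,M_2],$$
$$\Sigma_i(w)=\mathbb E[m_im_i^\top\mid W_i=w],\qquad\bar\Sigma_i=\mathbb E\,\Sigma_i(W_i).$$
Each of these objects involves only one encoder, so none depends on $C$.

Call $\Sigma$ *admissible* if $0\preceq\Sigma\prec I$ and $-\frac12\log_2\det(I-\Sigma)\le nR$. Equivalently, its eigenvalues are $s(r_1),\dots,s(r_n)$ with $r_l\ge0$ and $\sum_lr_l\le nR$. The next lemma is the Gaussian bound used by Ordentlich and Polyanskiy (2024), applied conditionally.

**Lemma B.1.** The matrices $\Sigma_i(w)$ and $\bar\Sigma_i$ are admissible. Every admissible $\Sigma$ satisfies $\operatorname{tr}\Sigma\le n\,s(R)$ and $\operatorname{tr}\Sigma^2\le n\Psi(R)$.

*Proof.* Condition on $W_1=w$. The coins are independent of $X_0$, so $I(X_0;M_1)\le nR$. The residual $X_0-m_1$ has covariance $I-\Sigma_1(w)$. Since Gaussians maximize entropy,
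$$I(X_0;M_1)\ge-\tfrac12\log_2\det(I-\Sigma_1(w)).$$
The second encoder is treated identically. Concavity of $\log\det$ gives the claim for $\bar\Sigma_i$. The trace bounds follow from Jensen's inequality, because $s$ and $\Psi$ are concave and increasing and $s^2\le\Psi$. ∎

**Lemma B.2.** Let $\|C\|<t$. There is a seminorm $\Lambda_C$ on symmetric matrices such that, for every bounded function $\varphi(M_1,M_2)$,
$$\left|\frac{d}{dx}\,\mathbb E_{C+xB}\,\varphi\,\Big|_{x=0}\right|\le\frac{\Lambda_C(B)}{1-t}\sqrt{\operatorname{Var}_C\varphi}.\tag{4}$$
It satisfies $\Lambda_C(B)\le\|B\|_F$, $\Lambda_C(I)^2\le n\Psi(R)$, and
$$\Lambda_C(B)^2\le\operatorname{tr}(B\bar\Sigma_1B\bar\Sigma_2)+\frac{\|C\|}{t}\,n\|B\|^2.\tag{5}$$

*Proof.* For small $x$, realize $P_{C+xB}$ through (3) by taking independent pairs
$$(W_1,W_2)\sim P_{C/t},\qquad(X_0,Y_0)\sim P_{xB/(1-t)}.$$
The derivative at $x=0$ of the log-density of the second pair is $X_0^\top BY_0/(1-t)$. So the derivative in (4) equals $\mathbb E[\varphi\,X_0^\top BY_0]/(1-t)$.

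At $x=0$, the pairs $(X_0,M_1)$ and $(Y_0,M_2)$ are independent given $(W_1,W_2)$. Their conditional laws depend only on $W_1$ and $W_2$, respectively. Therefore
$$\mathbb E[X_0^\top BY_0\mid W_1,W_2,M_1,M_2]=m_1^\top Bm_2,$$
and this variable has mean zero. Cauchy–Schwarz gives (4) with
$$\Lambda_C(B)^2=\mathbb E(m_1^\top Bm_2)^2=\mathbb E\operatorname{tr}\big(B\Sigma_1(W_1)B\Sigma_2(W_2)\big).$$
The bounds by $\|B\|_F$ and $n\Psi(R)$ follow from Lemma B.1.

For (5), we use the maximal correlation inequality of Gebelein (1941): if $(W_1,W_2)\sim P_{C'}$, then
$$|\operatorname{Cov}(f_1(W_1),f_2(W_2))|\le\|C'\|\,\|f_1\|_2\|f_2\|_2 .$$
This vector form follows by diagonalizing $C'$ and expanding in Hermite polynomials. Apply it with $C'=C/t$ to corresponding entries of $B\Sigma_1(W_1)B$ and $\Sigma_2(W_2)$, and sum using Cauchy–Schwarz. These two matrices have Frobenius norms at most $\sqrt n\|B\|^2$ and $\sqrt n$, which gives (5). ∎

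**Lemma B.3.** Let $A_i=\bar\Sigma_i+\eta I$ and $\iota_\omega=(\det A_1\det A_2)^{1/n}$. Then $\iota_\omega\le(s(R)+\eta)^2$, and there is a symmetric $B_\omega$ with
$$\operatorname{tr}B_\omega=n,\qquad\|B_\omega\|\le2/\eta,\qquad\operatorname{tr}(B_\omega\bar\Sigma_1B_\omega\bar\Sigma_2)\le n\,\iota_\omega .$$

*Proof.* The first claim follows from Lemma B.1 and the AM–GM inequality. The positive definite matrix
$$G=A_1^{-1/2}\big(A_1^{1/2}A_2^{-1}A_1^{1/2}\big)^{1/2}A_1^{-1/2}$$
satisfies $GA_1G=A_2^{-1}$. Hence $\eta G^2\preceq I/\eta$, so $\|G\|\le1/\eta$. Moreover,
$$\frac{\operatorname{tr}G}{n}\ge(\det G)^{1/n}=\iota_\omega^{-1/2},\qquad\operatorname{tr}(G\bar\Sigma_1G\bar\Sigma_2)\le\operatorname{tr}(GA_1GA_2)=n .$$
Take $B_\omega=nG/\operatorname{tr}G$. ∎

### B.2 One input distribution for many seeds

Fix an even, smooth, compactly supported probability density $q$ on $\mathbb R$, with variance $\sigma^2$ and finite Fisher information $I_q=\int(q')^2/q$. Smoothly truncating the square root of a Gaussian density gives such a $q$ with $\sigma^2I_q$ arbitrarily close to $1$. Rescaling preserves this product and makes $I_q$ arbitrarily small.

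Let $J$ be a set of seed values with $|J|=o(n)$. Put $N=\max(|J|,1)$ and $L=(n/N)^{1/8}$, so that $L\to\infty$. Draw $\theta_0$ and $(\theta_j)_{j\in J}$ independently from $q$. Let $\mathcal P(A)=A-(\operatorname{tr}A/n)I$ be the orthogonal projection onto traceless matrices, and define
$$H=\frac L{\sqrt n}\sum_{j\in J}\theta_jB_j,\qquad\Phi(H)=\frac{\sin(LH)}L,\qquad C(\theta)=\frac{\theta_0}{\sqrt n}I+\mathcal P(\Phi(H)).$$
The matrix sine keeps the operator norm small. Indeed,
$$\|C(\theta)\|\le|\theta_0|/\sqrt n+2/L\to0$$
uniformly in $\theta$. Also $\operatorname{tr}C(\theta)=\sqrt n\,\theta_0$. Draw $(X,Y)\sim P_{C(\theta)}$, independently of the seed and the coins.

**Lemma B.4.** Put $\lambda_\omega=\iota_\omega$ for $\omega\in J$ and $\lambda_\omega=\Psi(R)$ for $\omega\notin J$. For fixed $t,\eta,q$, the following hold.

(a) Uniformly in $\omega$,
$$\mathbb E[(T-\theta_0)^2\mid\omega]\ge\Big(\sqrt{I_q}+\frac{\sqrt{\lambda_\omega}}{1-t}+o(1)\Big)^{-2}.$$

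(b) $\|z-Z\|_2\to0$, $\|Z-\theta_0\|_2\to1$ and $\mathbb EZ^2\to\sigma^2+1$.

(c) $|\mathbb E(T-Z)(Z-\theta_0)|\le(\sqrt{I_q}+o(1))\,\|T-Z\|_2$.

*Proof.* (a) Fix $\omega$. We choose a directional derivative $\partial$ in $\theta$ such that
$$\mathbb E\,\Lambda_{C(\theta)}(\partial C)^2\le\lambda_\omega+o(1).\tag{6}$$
If $\omega\notin J$, take $\partial=\partial/\partial\theta_0$. Then $\partial C=I/\sqrt n$, and (6) follows from Lemma B.2.

If $\omega=j\in J$, take $\partial=\partial/\partial\theta_0+L^{-1}\partial/\partial\theta_j$. Since $I+\mathcal P(B_j)=B_j$, we have
$$\sqrt n\,\partial C=B_j+\mathcal P(E),\qquad E=D\Phi(H)[B_j]-B_j .$$
Work in an eigenbasis of $H$, with eigenvalues $x_a$. The derivative $D\Phi(H)$ multiplies entry $(a,b)$ by the divided difference of $\sin(Lx)/L$ at $x_a,x_b$. This equals $\cos(Ly)$ for some $y$ between $x_a$ and $x_b$. Since $(1-\cos Ly)^2\le L^2(x_a^2+x_b^2)$,
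$$\|E\|_F^2\le2L^2\operatorname{tr}(H^2B_j^2)\le\frac{8L^2}{\eta^2}\|H\|_F^2 .$$
The $\theta_j$ are independent and centered, so $\mathbb E\|H\|_F^2\le4L^2\sigma^2N/\eta^2$. Therefore
$$\frac1n\,\mathbb E\|E\|_F^2\le\frac{32\sigma^2}{\eta^4}\sqrt{N/n}\to0 .$$
By (5) and Lemma B.3, $\Lambda_{C(\theta)}(B_j)^2\le n(\iota_j+o(1))$ uniformly in $\theta$ and $j$. The triangle inequality and $\Lambda_{C(\theta)}(\mathcal P(E))\le\|E\|_F$ now give (6).

We finish with the van Trees argument (Gill and Levit, 1995), still conditioning on $\omega$. Let $\bar q$ be the joint density of $\theta$ and put $\ell=\partial\bar q/\bar q$. Then $\mathbb E\ell^2\le(1+L^{-2})I_q$. The integral of $\partial\big[\bar q(\theta)(\mathbb E_\theta T-\theta_0)\big]$ vanishes, and $\partial\theta_0=1$. Hence
$$1=\mathbb E[\ell\,(T-\theta_0)]+\mathbb E[\partial\,\mathbb E_\theta T]\le\|T-\theta_0\|_2\Big(\sqrt{I_q}+\frac{\sqrt{\lambda_\omega}}{1-t}+o(1)\Big).$$
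The inequality uses Cauchy–Schwarz, (4), (6) and $\operatorname{Var}_\theta T\le\mathbb E_\theta(T-\theta_0)^2$.

(b) Given $\theta$, the Gaussian quadratic form $Z$ has mean $\theta_0$ and variance $1+\operatorname{tr}C^2/n=1+o(1)$. This gives the last two limits and a uniform bound on $\mathbb E_\theta Z^4$. Both $\|X\|^2$ and $\|Y\|^2$ are $\chi^2_n$ variables, so $n/(\|X\|\|Y\|)\to1$ in $L^4$. Since $z=Z\,n/(\|X\|\|Y\|)$, the first limit follows.

(c) Let $S$ be the derivative in $\theta_0$ of the log-density of $P_{C(\theta)}$. The corresponding derivative $\dot K$ of $K_C$ has $\|\dot K\|_F^2=2$. Therefore
$$\mathbb E_\theta S^2=\tfrac12\operatorname{tr}\big((K_C^{-1}\dot K)^2\big)\le(1-\|C\|)^{-2}=1+o(1).$$
Differentiating $\mathbb E_\theta Z=\theta_0$ gives $\mathbb E_\theta[S(Z-\theta_0)]=1$. Together with (b), this shows that $\|S-(Z-\theta_0)\|_2\to0$.

The variable $T-Z$ depends only on $X$, $Y$, the seed and the coins, and it grows polynomially in $(X,Y)$. Integration by parts in $\theta_0$ gives
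$$\mathbb E[(T-Z)S]=-\mathbb E\big[(T-Z)\,q'(\theta_0)/q(\theta_0)\big].$$
The right side has absolute value at most $\sqrt{I_q}\,\|T-Z\|_2$, which proves (c). ∎

### B.3 Proofs of the main statements

*Proof of Theorem 3.5.* Let $D$ be the limit inferior of the errors. We may assume it is finite, and we pass to a subsequence along which it is the limit. Use the input distribution of Section B.2 with $J=J_n$.

By Lemma B.4(b), $\|T-Z\|_2^2\le D+o(1)$. Expanding $T-\theta_0=(T-Z)+(Z-\theta_0)$ and using (b) and (c),
$$\mathbb E(T-\theta_0)^2\le D+1+2\sqrt{DI_q}+o(1).$$
Averaging Lemma B.4(a) over the seed and applying Lemma B.3, we get
$$D+1+2\sqrt{DI_q}\ \ge\ \alpha\Big(\sqrt{I_q}+\frac{s(R)+\eta}{1-t}\Big)^{-2}+(1-\alpha)\Big(\sqrt{I_q}+\frac{\sqrt{\Psi(R)}}{1-t}\Big)^{-2}.$$
The number $D$ does not depend on $t$, $\eta$ or $q$. Let $t$, $\eta$ and $I_q$ tend to zero. ∎

*Proof of Corollary 3.7.* The upper bounds in the first statement are Theorems 3.4 and 3.6. For the lower bounds, apply Theorem 3.5 with $J_n$ equal to the set of all seed values, and with $J_n=\emptyset$, respectively.

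For the entropy constraint, let $J_n$ contain the seed values of probability at least $(\log_2n)/n$. Then $|J_n|=o(n)$. Markov's inequality gives
$$\Pr(\omega\notin J_n)\le\frac{h\log_2n}{\log_2(n/\log_2n)}\to h .$$
Since $D_{\rm Q}\ge D_{\rm SQ}$, Theorem 3.5 applied along subsequences gives the lower bound.

For $h=0$, the upper bound is Theorem 3.4. Otherwise fix $h'\in(0,h)$. With probability $h'$, run the scheme of Theorem 3.6 with $N=\lceil n\log_2n\rceil$. With the remaining probability, run the scheme of Theorem 3.4. The seed has entropy at most $1+h'\log_2N\le h\log_2n$ for large $n$. Let $h'\uparrow h$. ∎

*Proof of Theorem 3.8.*

**Achievability.** Take the scheme of Theorem 3.4 if $R\ge R^*$, and that of Theorem 3.6 otherwise. For this scheme, before any clipping, $\mathbb E(T-z)^2\le D_{\rm SQ}+o(1)$ and $\mathbb E(T-z)=o(1)$ uniformly in the inputs. Multiply its output by $\Psi=1-\Gamma$. Then
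$$\mathbb E(\Psi T-z)^2\le\Psi^2D_{\rm SQ}+\Gamma^2z^2+o(1)(1+z^2).$$
This is (1), because $\Psi^2D_{\rm SQ}=\Gamma-\Gamma^2$.

**Impossibility.** Suppose that $R<R^*$ and that (1) holds with $o(n)$ seed values. Let $J$ be the set of all seed values. We first show that $\iota_\omega$ is small for most seeds.

Take $C=0$, with all four vectors in (3) independent, and put $Z_0=\langle X_0,Y_0\rangle/\sqrt n$. Here $\mathbb Ez^2=1$, so (1) gives $\|T-z\|_2^2\le\Gamma+o(1)$. As in Lemma B.4(b), $\|z-Z\|_2\to0$, and a direct computation gives $\|Z-Z_0\|_2^2=2t$. Thus
$$\|T-Z_0\|_2^2\le\Gamma+5\sqrt t+o(1).$$
The conditional mean of $Z_0$ given $(\omega,W_1,W_2,M_1,M_2)$ is $\langle m_1,m_2\rangle/\sqrt n$. Its squared error is $1-\mathbb E_\omega\operatorname{tr}(\bar\Sigma_1\bar\Sigma_2)/n$, and this cannot exceed the squared error of $T$. Hence
$$\mathbb E_\omega\operatorname{tr}(\bar\Sigma_1\bar\Sigma_2)/n\ge\Psi(R)-5\sqrt t-o(1).\tag{7}$$

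Write the $2n$ eigenvalues of $\bar\Sigma_1$ and $\bar\Sigma_2$ as $s(r_l)$, and let $\mu_\omega$ be the empirical distribution of the $r_l$. Lemma B.1 gives $\int r\,d\mu_\omega\le R$. Also $\operatorname{tr}(\bar\Sigma_1\bar\Sigma_2)/n\le\int s^2\,d\mu_\omega$. The function
$$\zeta(r)=r\,s(R^*)^2/R^*-s(r)^2$$
is nonnegative and vanishes only at $0$ and $R^*$. Since $\Psi(R)=R\,s(R^*)^2/R^*$, inequality (7) yields
$$\mathbb E_\omega\int\zeta\,d\mu_\omega\le5\sqrt t+o(1).$$

Fix $R'\in(R,R^*)$ and put $\beta=1-R/R'>0$. By Markov's inequality, $\mu_\omega([0,R'])\ge\beta$. For small $\eta$, let $c_\eta>0$ be the minimum of $\zeta$ on $\{r\le R':s(r)\ge\eta\}$. Then
$$\mu_\omega\{r:s(r)<\eta\}\ge\beta-\frac1{c_\eta}\int\zeta\,d\mu_\omega .$$
The right side is at least $\beta/2$ with probability at least $1-10\sqrt t/(\beta c_\eta)-o(1)$ over the seed. For these seeds,
$$\sqrt{\iota_\omega}=\exp\int\ln(s(r)+\eta)\,d\mu_\omega\le2(2\eta)^{\beta/2}.$$

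Now switch to the input distribution of Section B.2. Lemma B.4(a) gives
$$\liminf_n\mathbb E(T-\theta_0)^2\ge\Big(1-\frac{10\sqrt t}{\beta c_\eta}\Big)\Big(\sqrt{I_q}+\frac{2(2\eta)^{\beta/2}}{1-t}\Big)^{-2}.$$
On the other hand, (1) and Lemma B.4(b) give
$$\limsup_n\|T-\theta_0\|_2\le\sqrt{\Gamma^2\sigma^2+\Gamma}+1\le\Gamma\sigma+2 .$$
The last bound does not depend on $t$ or $\eta$. Letting $t\to0$ and then $\eta\to0$, we obtain $I_q^{-1/2}\le\Gamma\sigma+2$.

Since $\Gamma<1$, we can choose $q$ with $\sigma\sqrt{I_q}<1/\Gamma$. Rescaling $q$ so that $\sigma\to\infty$ then violates the inequality, a contradiction. ∎
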